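# Sharp Normal Approximation for a Kernel Estimator of a Conditional Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang (1996) estimated a conditional quantile from \(n\) independent and identically distributed pairs by inverting a kernel distribution estimator with bandwidth \(h\) and smoothing the inverse with a second bandwidth \(a\). We show that this estimator, suitably centred and scaled, is within \(O((nh)^{-1/2})\) of the normal law in total variation, uniformly over small \(h\) and small \(a\ge0\). Both kernels may change sign. We assume continuity at the design point, a conditional density that is locally positive and Lipschitz, and that the smoothed population distribution function does not reach the quantile level prematurely. For a continuous first kernel and a continuously differentiable conditional density, we obtain a one-term Edgeworth expansion in total variation whenever \(h\to0\), \(nh\to\infty\) and \(a\to0\). It shows that the rate is in general exact, and that negative kernel weights contribute the expected maximum of a random walk.

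## 1. INTRODUCTION

Suppose that \((X_i,Y_i)\), \(1\le i\le n\), are independent copies of a pair \((X,Y)\) of real random variables. Write \(F(y\mid x)=P(Y\le y\mid X=x)\) and \(\xi(t\mid x)=\inf\{y:F(y\mid x)\ge t\}\). We fix \(x_0\) and \(0<p<1\), and wish to estimate \(\xi=\xi(p\mid x_0)\). For a kernel \(K\), put \(K_h(x)=K((x_0-x)/h)\) and

\[
\hat F(y)=\frac{\sum_i K_h(X_i)I(Y_i\le y)}{\sum_iK_h(X_i)},\qquad \hat q(t)=\inf\{y:\hat F(y)\ge t\}.\tag{1.1}
\]

We set \(\hat q=0\) if the denominator is not positive. Following Parzen [13], Xiang [18] introduced a second kernel \(w\) and the estimator

\[
\hat\xi_n=\int\hat q(p+as)\,w(s)\,ds.\tag{1.2}
\]

His main theorem states that \(\hat\xi_n\) is asymptotically normal if \(K\) has order \(m\), \(h=n^{-1/(2m+1)}\), and

\[
(nh)^{-1/2}\log\log n\ll a\ll(nh)^{-1/4}.\tag{1.3}
\]

It gives no rate for the normal approximation.

Bahadur representations of conditional quantile estimators are due to Bhattacharya and Gangopadhyay [3] and Guerre and Sabbah [9], among others. Bagui and Mehra [1] treat smoothed estimators, including one of Parzen's type. For small \(a\), the standardized remainder in such a representation is of order \((nh)^{-1/4}\), so bounding its size cannot give the rate \((nh)^{-1/2}\). Mammen, Van Keilegom and Yu [12] expand the moments of \(\hat q(p)\) for nonnegative \(K\). Goldman and Kaplan [8] obtain higher-order coverage results for the uniform kernel.

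More is known without covariates. Reiss [15] expanded the law of a sample quantile uniformly over Borel sets, and Bjerve [4] proved a Berry–Esseen bound for trimmed \(L\)-statistics. For Parzen's estimator, Falk [6] and Xiang [17] gave Berry–Esseen bounds and Maesono and Penev [11] an Edgeworth expansion. All observations have equal weight in these papers.

In (1.1) the weights are random and unequal, and they take both signs whenever \(m>2\). Then \(\hat F\) is not monotone, \(\hat q(t)\) is a first-passage time, and \(\hat\xi_n\) is a discontinuous function of the responses. We prove a Berry–Esseen bound of optimal order and an Edgeworth expansion in this setting. Both hold in total variation, with no lower bound on \(a\) and no more smoothness than in [18]. To our knowledge neither was known for (1.2), even in the Kolmogorov distance.

The results are stated and discussed in Section 2 and proved in Section 3.

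## 2. MAIN RESULTS

The kernels are measurable, vanish outside \([-1,1]\), and satisfy

\[
\sup|K|<\infty,\qquad\int|w|<\infty,\qquad\int K=\int w=1.\tag{2.1}
\]

Near \(x_0\) the variable \(X\) has a density \(g\), and

\[
g\text{ is continuous at }x_0,\qquad g(x_0)>0.\tag{2.2}
\]

There is a compact interval \(J\), with \(\xi\) in its interior, on which \(F(\cdot\mid x)\) has a density for all \(x\) near \(x_0\). For some \(B\), all such \(x\) and all \(y,y'\in J\), we require

\[
B^{-1}\le f(y\mid x)\le B,\qquad|f(y\mid x)-f(y'\mid x)|\le B|y-y'|,\tag{2.3}
\]

\[
F(y\mid x)\to F(y\mid x_0)\quad\text{as }x\to x_0.\tag{2.4}
\]

Let \(H(y)=E[K_h(X)I(Y\le y)]/EK_h(X)\). Our last condition is

\[
\limsup_{h\to0}\ \sup_{y\le\min J}H(y)<p.\tag{2.5}
\]

Taking difference quotients in (2.4) and using (2.3), we see that \(f(\cdot\mid x)\to f(\cdot\mid x_0)\) uniformly on \(J\). Hence \(H\) and \(H'\) converge uniformly on \(J\) to \(F(\cdot\mid x_0)\) and \(f(\cdot\mid x_0)\) as \(h\to0\). For small \(h\), the restriction of \(H\) to \(J\) therefore has an inverse \(q\). Let \(\mu\) be the image of \(w(s)\,ds\) under \(s\mapsto p+as\), and define

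\[
\theta_n=\int q\,d\mu,\qquad \psi(y)=-\int q'(t)\{I(y\le q(t))-t\}\,\mu(dt),\qquad s_n^2=\frac{E[K_h(X)^2\psi(Y)^2]}{n(EK_h(X))^2}.
\]

We write \(\Phi\) and \(\varphi\) for the standard normal distribution function and density. Suprema over \(\mathcal B\) range over the Borel sets.

**Theorem 2.1.** *Assume (2.1)–(2.5). There are positive constants \(C,h_0,a_0\) such that for all \(n\ge1\), \(0<h\le h_0\) and \(0\le a\le a_0\),*

\[
\sup_{\mathcal B}\Big|P\Big(\frac{\hat\xi_n-\theta_n}{s_n}\in\mathcal B\Big)-\int_{\mathcal B}\varphi\Big|\le\frac C{\sqrt{nh}}.
\]

**Remark 2.1.** Conditions (2.1)–(2.4) follow from those of [18]. Condition (2.5) is automatic if \(K\ge0\), or if (2.4) holds uniformly in \(y\in\mathbb R\). It does not appear in [18], where \(\hat F\) is treated as monotone. Some such condition is needed for signed kernels: if \(H\) exceeds \(p\) by a fixed amount to the left of \(J\), then \(\hat q(p)\) is inconsistent.

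For the expansion we assume in addition, as is also done in [18], that

\[
K\text{ is continuous on }\mathbb R,\qquad \partial_yf(y\mid x)\text{ exists near }(\xi,x_0)\text{ and is continuous at that point}.\tag{2.6}
\]

Put \(f_0=f(\xi\mid x_0)\), \(f_1=\partial_yf(\xi\mid x_0)\), \(\kappa_j=\int K^j\), and

\[
\rho=1-2p-p(1-p)f_1/f_0^2,\qquad\varepsilon_n=\{nh\,g(x_0)\kappa_2\,p(1-p)\}^{-1/2}.
\]

Let \(U_1,U_2,\dots\) be independent and uniform on \([-1,1]\), write \(x^-=\max(-x,0)\), and set

\[
M_K=\sum_{j\ge1}\frac1j\,E\{K(U_1)+\dots+K(U_j)\}^-.
\]

The series converges geometrically, because \(K\) is bounded and \(EK(U_1)>0\).

**Theorem 2.2.** *Assume (2.1)–(2.6). If \(h\to0\), \(nh\to\infty\) and \(0\le a\to0\), then*

\[
\sup_{\mathcal B}\Big|P\Big(\frac{\hat\xi_n-\theta_n}{s_n}\in\mathcal B\Big)-\int_{\mathcal B}(1+\varepsilon_nP_1)\varphi\Big|=o(\varepsilon_n),
\]

*where \(P_1(x)=b_1x+b_3(x^3-3x)/6\) and*

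\[
b_1=\tfrac12\kappa_2\rho-M_K,\qquad b_3=3\kappa_2\rho-(1-2p)\kappa_3/\kappa_2.
\]

**Remark 2.2.** Under these assumptions, the distance in Theorem 2.1 equals \(\frac12\varepsilon_n\int|P_1|\varphi+o(\varepsilon_n)\). Its order is thus exactly \((nh)^{-1/2}\) unless \(b_1=b_3=0\), and the same holds for the Kolmogorov distance. The polynomial \(P_1\) depends neither on \(w\) nor on the speed at which \(a\to0\).

**Remark 2.3.** For continuous \(K\), we have \(M_K>0\) precisely when \(K\) takes a negative value. This term shifts the estimator downward by \(M_K/(nh\,g(x_0)f_0)\). If \(p=1/2\) and \(f_1=0\), it is the only correction of order \(\varepsilon_n\).

We now return to the normalization of [18].

**Corollary 2.3.** *Assume (2.1)–(2.5), \(\int sw(s)\,ds=0\), \(h\to0\) and \(nh\to\infty\).*

(i) *Suppose that (2.6) holds, that \(\int u^jK(u)\,du=0\) for \(1\le j<m\), and that \(g(x)\) and \(g(x)F(y\mid x)\) have \(m\)th derivatives in \(x\) that are continuous near \((\xi,x_0)\). If \(\sqrt{nh}\,h^m\to c_1<\infty\) and \(\sqrt{nh}\,a^2\to c_2<\infty\), then \(\sqrt{nh}(\hat\xi_n-\xi)\) converges in total variation to*

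\[
N\Big(c_1\Delta-\frac{c_2f_1}{2f_0^3}\int s^2w(s)\,ds,\ \frac{p(1-p)\kappa_2}{g(x_0)f_0^2}\Big),
\]

*where*

\[
\Delta=-\frac{\int(-u)^mK(u)\,du}{m!\,g(x_0)f_0}\,\partial_x^m\big[g(x)\{F(\xi\mid x)-p\}\big]_{x=x_0}.
\]

(ii) *If \(nh\ge n^\delta\) and \(0\le a\le n^{-\delta}\) for some \(\delta>0\), then almost surely \(\hat\xi_n-\hat q(p)=O(a^2)+o((nh)^{-1/2})\).*

**Remark 2.4.** Part (i) with \(c_1=1\) and \(c_2=0\) gives Theorem 2.1 of [18] in total variation and without the lower bound in (1.3). The case \(c_2>0\) shows that the upper bound cannot in general be relaxed. By part (ii), the lower bound on \(a\) is also unnecessary in the law of the iterated logarithm of [18].

## 3. PROOFS OF THE THEOREMS

We first approximate the Fourier transform of the estimator with an error that grows with the frequency. We then remove the growth by integrating by parts along a local translation of the responses. This is a familiar route to total variation bounds [2, 5]. Here one derivative of the density suffices, because each \(\hat q(t)\) is monotone in each single response, whatever the signs of the weights.

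Choose \(y_1<\xi<y_2\) in the interior of \(J\), and put \(J'=[y_1,y_2]\). We can choose \(a_0\) and \(h_0\) so that for \(h\le h_0\),

\[
H'\ge c\ \text{ on }J,\qquad\sup_{y\le y_1}H(y)\le p-2a_0,\qquad H(y_2)\ge p+2a_0.\tag{3.1}
\]

Throughout, \(|t-p|\le a_0\). The positive constants \(c,C,C_k\) do not depend on \(t,h,a\) or the sample size.

Let \(N\) be the number of indices with \(|X_i-x_0|\le h\). We work conditionally on \(N\), and remove the conditioning at the end of each theorem's proof. Relabel these \(N\) observations and put

\[
W_i=K_h(X_i)\big/E[K_h(X)\mid|X-x_0|\le h].
\]

The pairs \((W_i,Y_i)\) are independent copies of a pair \((W,Y)\) with \(EW=1\) and \(EWI(Y\le y)=H(y)\). After enlarging \(B\), we have \(|W|\le B\). The conditional density \(f(y\mid W)\) satisfies (2.3). Define

\[
Z(y)=\sum_{i\le N}W_iI(Y_i\le y),\qquad\alpha=Z-NH,\qquad S_t(y)=Z(y)-tZ(\infty),
\]

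and \(A=1+N^{-1/2}\sup|\alpha|\). Let \([y]\) be the point of \(J'\) nearest to \(y\in[-\infty,\infty]\), and set

\[
Q(t)=[\inf\{y:S_t(y)\ge0\}],
\]

\[
Q^-(t)=[\inf\{y:S_t(y)\ge-2B\}],\qquad Q^+(t)=[\sup\{y\le y_2:S_t(y)\le2B\}].
\]

Write \(D(t)=Q^+(t)-Q^-(t)\) and

\[
V(t)=\sqrt N\{Q(t)-q(t)\},\qquad L(t)=-q'(t)N^{-1/2}S_t(q(t)),\qquad R(t)=V(t)-L(t).
\]

Let \(T,L,R\) be the integrals of \(V(t),L(t),R(t)\) with respect to \(\mu\). Thus \(T=L+R\) and \(L=N^{-1/2}\sum\zeta_i\), where \(\zeta=W\psi(Y)\) is bounded and centred. Put \(\sigma^2=E\zeta^2\). In \(L^2\), the variable \(\zeta\) is within \(C\sqrt a\) of its value for \(a=0\). Decreasing \(a_0\), we may therefore assume that \(c\le\sigma\le C\).

**Lemma 3.1.** *The following hold for every \(k\ge2\).*

(i) *\(P(A>x)\le Ce^{-cx^2}\). The oscillation of \(\alpha\) on a subinterval of \(J\) of length \(\delta\) has \(L^k\) norm at most \(C_k(1+N\delta)^{1/2}\).*

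(ii) *The interval \([Q^-(t),Q^+(t)]\) contains \(Q(t)\) and every value that \(Q(t)\) can take after one observation is changed. Also \(\sqrt N|Q^\pm(t)-q(t)|\le CA\). On an event \(\Omega\) of probability at least \(1-Ce^{-cN}\), we have \(y_1<Q(t)=\hat q(t)<y_2\) for all \(t\).*

(iii) *\(\|D(t)\|_k\le C_k/N\).*

(iv) *\(\|R(t)\|_k\le C_kN^{-1/4}\), and almost surely*

\[
R(t)=-q'(t)N^{-1/2}\{\alpha(Q(t))-\alpha(q(t))\}+O(A^2N^{-1/2}).\tag{3.2}
\]

*Proof.* (i) Symmetrize, order the \(Y_i\), and apply the inequalities of Lévy and Khinchine. The oscillation on an interval containing \(N'\) of the \(Y_i\) then has \(L^k\) norm at most \(C\sqrt k\,\|\sqrt{N'}\|_k\). The first claim follows from \(N'\le N\), and the second from the moments of the binomial law.

(ii) Changing one observation changes \(S_t\) by at most \(2B\), which gives the first claim. Next,

\[
|S_t(y)-N(H(y)-t)|\le2A\sqrt N.
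\]

Let \(\Omega=\{A\le c_0\sqrt N\}\) with \(c_0\) small. By (3.1), on \(\Omega\) we have \(Z(\infty)>0\) and \(S_t<-2B\) on \((-\infty,y_1]\). If \(y\in J'\) and \(|y-q(t)|>CA/\sqrt N\), then \(S_t(y)\) has the sign of \(y-q(t)\) and modulus greater than \(2B\). This proves the remaining claims on \(\Omega\). Off \(\Omega\), the bound on \(Q^\pm\) is trivial.

(iii) Let \(\mathcal F_y\) be generated by all the weights and all the indicators \(I(Y_i\le u)\), \(u\le y\). Then \(Q^-(t)\) is a stopping time. On \(J'\), the process \(I(Y_i\le y)\) has the bounded intensity

\[
\lambda_i(y)=I(Y_i\ge y)f(y\mid W_i)/P(Y_i\ge y\mid W_i).
\]

For \(\epsilon>0\), put \(r(y)=\sum_i(1-e^{-\epsilon W_i})\lambda_i(y)\). Then

\[
\mathcal E(y)=\exp\Big\{-\epsilon Z(y)+\int_{y_1}^yr\Big\}
\]

is a positive martingale. For a small fixed \(\epsilon\), we have \(Er(y)\ge N(\epsilon H'(y)-C\epsilon^2)\ge2c'N\) with \(c'>0\).

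Divide \(J'\) into \(N\) equal cells, and apply Hoeffding's inequality to the integral of \(r\) over each cell. Since \(|r|\le CN\), outside an event of probability \(Ce^{-cN}\) we have

\[
\int_y^{y'}r\ge c'N(y'-y)-C\qquad\text{for all }y<y'\text{ in }J'.
\]

There are almost surely no ties in \(J\). So on \(\Omega\) we have \(S_t(Q^-)\ge-2B\) and \(S_t(Q^+)\le3B\), whence \(Z(Q^+)-Z(Q^-)\le5B\). Off the exceptional events, \(ND(t)>x\) thus implies \(\mathcal E(Q^+)/\mathcal E(Q^-)\ge e^{c'x-C}\). The maximal inequality, applied from the stopping time \(Q^-\), gives

\[
P(ND(t)>x)\le Ce^{-c'x}+Ce^{-cN}.
\]

As \(D(t)\) is bounded, (iii) follows.

(iv) On \(\Omega\) we have \(0\le S_t(Q(t))\le B\). Since \(H'\) is Lipschitz,

\[
S_t(Q(t))-S_t(q(t))=\sqrt N\,V(t)/q'(t)+O(A^2)+\alpha(Q(t))-\alpha(q(t)).
\]

This gives (3.2) on \(\Omega\). Off \(\Omega\), all its terms are \(O(A)=O(A^2N^{-1/2})\). Finally, split according to the events \(j-1\le|V(t)|<j\). By (i), (ii) and the Cauchy–Schwarz inequality,

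\[
\|\alpha(Q(t))-\alpha(q(t))\|_k\le C_k\sum_{j\ge1}(j\sqrt N)^{1/2}e^{-cj^2/k}\le C_kN^{1/4}.\qquad∎
\]

Fix a smooth function \(u\), supported in the interior of \(J\) and equal to 1 near \(J'\). Define

\[
\ell(W,y)=-\partial_y\{u(y)f(y\mid W)\}/f(y\mid W)
\]

for almost every \(y\in J\), and \(\ell=0\) elsewhere. This function is bounded, and \(E(\ell\mid W)=0\). Moreover \(E[W\ell\,I(Y\le q(t))]=-H'(q(t))\), so that \(E\zeta\ell=1\). For complex \(z\) and \(\lambda\) with \(|\operatorname{Re}z|\le1\) and \(|\lambda|\le1\), put

\[
\Lambda=\prod_{i\le N}(1+\lambda\ell_iN^{-1/2}),\qquad\Psi(z,\lambda)=E[e^{zT}\Lambda],\qquad\Gamma(z,\lambda)=e^{\sigma^2z^2/2+z\lambda}.
\]

We write \(Q^\circ,D^\circ,A^\circ\) for the values of \(Q,D,A\) after the first observation is replaced by an independent copy.

**Lemma 3.2.** \(|\Psi(z,\lambda)-\Gamma(z,\lambda)|\le C(1+|z|)^3N^{-1/2}\).

*Proof.* Let \(\gamma_i=e^{z\zeta_i/\sqrt N}(1+\lambda\ell_i/\sqrt N)\), \(\Pi=\prod_i\gamma_i\) and \(\Pi^\circ=\prod_{i\ge2}\gamma_i\). Since \(\zeta\) and \(\ell\) are bounded and centred, \(E|\gamma_i|^k\le1+C_k/N\). Hence \(\Pi\), \(\Pi^\circ\) and \(\Lambda\) are bounded in every \(L^k\). Also \(|T|+|L|\le CA\). Thus \(\Psi\) and \(\Gamma\) are bounded, and we may assume that \((1+|z|)^3\le\sqrt N\).

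Taylor's formula gives

\[
E\gamma_1=1+N^{-1}(\sigma^2z^2/2+z\lambda)+O((1+|z|)^3N^{-3/2}),
\]

so that \(E\Pi=\Gamma+O((1+|z|)^3N^{-1/2})\). By Lemma 3.1 and Hölder's inequality,

\[
\Psi=E[\Pi e^{zR}]=E\Pi+zE[\Pi R]+O(|z|^2N^{-1/2}).
\]

It remains to show that \(E[\Pi R(t)]=O((1+|z|)N^{-1/2})\). Suppress \(t\), and put

\[
\delta(y)=W_1\{I(Y_1\le y)-I(Y_1\le q)\}-\{H(y)-H(q)\}.
\]

By (3.2) and exchangeability, it suffices to prove that \(E[\Pi\delta(Q)]=O((1+|z|)/N)\).

By Lemma 3.1(ii), both \(Q\) and \(Q^\circ\) lie in an interval of length \(D^\circ\) that is independent of \((W_1,Y_1)\). Integrating first over \((W_1,Y_1)\), we get

\[
E|\Pi\{\delta(Q)-\delta(Q^\circ)\}|\le CE[|\Pi^\circ|D^\circ]\le C/N.
\]

For fixed \(y\in J'\) we have \(E\delta(y)=0\) and \(E|\delta(y)|\le C|y-q|\). Therefore

\[
|E[\Pi\delta(Q^\circ)]|=|E[\Pi^\circ(\gamma_1-1)\delta(Q^\circ)]|\le C\frac{1+|z|}{\sqrt N}E[|\Pi^\circ||Q^\circ-q|]\le C\frac{1+|z|}N.\qquad∎
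\]

Let \(\chi\) be the \(\mu\)-measure of the set of \(t\) for which \(\inf\{y:S_t(y)\ge0\}\in[y_1,y_2)\). Then \(|\chi|\le C\), and \(\chi=1\) on \(\Omega\).

**Lemma 3.3.** \(|zE[\chi e^{zT}\Lambda]-\partial_\lambda\Psi(z,\lambda)|\le C|\lambda z|N^{-1/2}\).

*Proof.* Let \(P\) denote the law of \((W,Y)\), and put \(\pi=\ell P\) and \(P^\lambda=P+\lambda N^{-1/2}\pi\). Then

\[
\Psi=\int e^{zT}d(P^\lambda)^{\otimes N},\qquad\partial_\lambda\Psi=\sqrt N\int e^{zT}d\{\pi\otimes(P^\lambda)^{\otimes(N-1)}\}.
\]

For small \(\epsilon>0\), the map \(y\mapsto y+\epsilon u(y)\) is an increasing bijection. A subscript \(\epsilon\) will denote the image of a measure under this map. Applying the map to every \(Y_i\) applies it to every first-passage time. Hence, by dominated convergence with \(N\) fixed,

\[
\lim_{\epsilon\downarrow0}\frac1\epsilon\int e^{zT}d\{(P^\lambda_\epsilon)^{\otimes N}-(P^\lambda)^{\otimes N}\}=z\sqrt N\,E[\chi e^{zT}\Lambda].\tag{3.3}
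\]

Write the difference of products as a telescoping sum of \(N\) terms. Each term has one factor

\[
(P_\epsilon-P)+\lambda N^{-1/2}(\pi_\epsilon-\pi),
\]

which by symmetry we place in the first coordinate. By (2.3), \((P_\epsilon-P)/\epsilon\to\pi\) and \(\pi_\epsilon\to\pi\) in total variation. The terms containing \(P_\epsilon-P\) therefore contribute \(\sqrt N\,\partial_\lambda\Psi\) to (3.3).

Given \(W\), the measure \(\pi\) has the Lipschitz distribution function \(-u(y)f(y\mid W)\). So the distribution function of \(\pi_\epsilon-\pi\) has compact support and is bounded by \(C\epsilon\). Integration by parts shows that the integral of a function of \(Y_1\) against this measure is at most \(C\epsilon\) times the variation of that function.

Now let \(Y_1\) vary with everything else fixed. All the values \(S_t(y)\) move in the same direction, which is determined by the sign of \(W_1\). Hence \(Q(t)\) is monotone in \(Y_1\), and by Lemma 3.1(ii) its variation is at most \(D^\circ(t)\). The variation of \(e^{zT}\) is thus at most

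\[
|z|e^{CA^\circ}\sqrt N\int D^\circ(t)\,|\mu|(dt).
\]

Put \(\Lambda^\circ=\prod_{i\ge2}(1+\lambda\ell_iN^{-1/2})\). By Lemma 3.1, the terms containing \(\pi_\epsilon-\pi\) contribute to (3.3) at most

\[
C|\lambda z|\,N\int E[|\Lambda^\circ|e^{CA^\circ}D^\circ(t)]\,|\mu|(dt)\le C|\lambda z|
\]

in modulus. Division by \(\sqrt N\) completes the proof. ∎

**Proof of Theorem 2.1.** Let \(\Xi=\Psi-\Gamma\), and suppose that \(|z|\ge1\). Since \(\partial_\lambda\Gamma=z\Gamma\) and \(\chi=1\) on \(\Omega\), Lemma 3.3 gives

\[
\Xi=z^{-1}\partial_\lambda\Xi+O(N^{-1/2}).
\]

The function \(\Xi\) is entire in \(\lambda\). By Cauchy's estimate, for \(0<r\le1\),

\[
\sup_{|\lambda|\le r/2}|\Xi|\le\frac2{r|z|}\sup_{|\lambda|\le r}|\Xi|+CN^{-1/2}.
\]

Start from Lemma 3.2 and apply this inequality three times. We obtain \(\sup_{|\lambda|\le1/8}|\Xi|\le CN^{-1/2}\), and hence \(|\partial_\lambda\Xi(z,0)|\le CN^{-1/2}\).

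The signed measure \(\nu(\mathcal B)=E[\chi I(T\in\mathcal B)]\) is within \(Ce^{-cN}\), in total variation, of the law of \(\sqrt N(\hat\xi_n-\theta_n)\). Write \(\hat\nu(z)=\int e^{zx}\nu(dx)\). Lemma 3.3 is exact at \(\lambda=0\), so

\[
\hat\nu(z)-e^{\sigma^2z^2/2}=z^{-1}\partial_\lambda\Xi(z,0).
\]

Using Lemma 3.2 directly when \(|z|\le1\), we conclude that

\[
|\hat\nu(z)-e^{\sigma^2z^2/2}|\le\frac C{(1+|z|)\sqrt N},\qquad|\operatorname{Re}z|\le1.\tag{3.4}
\]

By Plancherel's theorem, a signed measure whose transform is square integrable on the lines \(\operatorname{Re}z=\pm1/2\) has a density \(k\). The Cauchy–Schwarz inequality then gives

\[
\|k\|_1^2\le C\int k(x)^2e^{|x|}dx\le C\sum_\pm\int|\hat k(\pm\tfrac12+is)|^2ds.\tag{3.5}
\]

Thus (3.4) shows that, given \(N\), the law of \(\sqrt N(\hat\xi_n-\theta_n)/\sigma\) is within \(CN^{-1/2}\) of the standard normal law.

It remains to average over the binomial variable \(N\). Let \(\bar N=EN\sim2nh\,g(x_0)\) and \(r^2=N/\bar N\). Since \(s_n^2=\sigma^2/\bar N\), the conditional approximation to the law of \((\hat\xi_n-\theta_n)/s_n\) has density \(r\varphi(rx)\). For \(|r^2-1|\le1/2\),

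\[
\int\big|r\varphi(rx)-\varphi(x)-\tfrac12(r^2-1)(1-x^2)\varphi(x)\big|\,dx\le C(r^2-1)^2.
\]

Now \(E(r^2-1)=0\) and \(E(r^2-1)^2\le1/\bar N\). Consequently

\[
P(|r^2-1|>\tfrac12)+\int\big|E[r\varphi(rx);|r^2-1|\le\tfrac12]-\varphi(x)\big|\,dx\le C/\bar N,\tag{3.6}
\]

and the theorem follows. ∎

For Theorem 2.2 we assume (2.6), condition again on \(N\), and let \(N\to\infty\), \(h\to0\) and \(a\to0\) along arbitrary sequences. From now on \(t,t'\in[p-a,p+a]\). The weight \(W\) converges in law to \(2K(U_1)\), whose second and third moments are \(\omega_2=2\kappa_2\) and \(\omega_3=4\kappa_3\). As \(y\to\xi\), we have \(H''(y)\to f_1\) and, uniformly in \(W\),

\[
P(Y\le y\mid W)\to p,\qquad f(y\mid W)\to f_0.
\]

Put \(s_0^2=\omega_2p(1-p)\) and \(\sigma_0=s_0/f_0\), so that \(\sigma\to\sigma_0\).

Fix a real \(z\in(-1,1)\). Under \(\tilde P\), let the pairs be independent, each with density

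\[
e^{z\zeta/\sqrt N}/Ee^{z\zeta/\sqrt N}=1+z\zeta N^{-1/2}+O(N^{-1})\tag{3.7}
\]

relative to \(P\). The likelihood ratio of the whole sample is bounded in \(L^2\), so Lemma 3.1 also holds under \(\tilde P\). Under \(\tilde P\), the variable \(L\) converges in law to \(G\sim N(z\sigma_0^2,\sigma_0^2)\), and \(V(t)-L\to0\) in probability. Define

\[
d(t,t')=\sqrt N\{q(t')-q(t)\},\qquad\Theta_t(v)=\int\{|v-d(t,t')|-|d(t,t')|\}\,\mu(dt').
\]

We need the first two moments of the remainder under \(\tilde P\). For the second moment we adapt Kiefer's description [10] of the Bahadur remainder.

**Lemma 3.4.** *Uniformly in \(t\) and \(t'\),*

\[
\sqrt N\,\tilde E[R(t)R(t')]=\frac{\omega_2}{f_0}E(|G|-|d(t,t')|)_++o(1).
\]

*Proof.* It suffices to consider sequences along which \(d(t,t')\to d\in[-\infty,\infty]\). Put

\[
\beta_t(v)=N^{-1/4}\{\alpha(q(t)+vN^{-1/2})-\alpha(q(t))\}.
\]

Under \(\tilde P\), the mean of \(\beta_t(v)\) and its covariance with \(L\) are \(O(N^{-1/4})\). The covariance of two increments of \(N^{-1/4}\alpha\), over intervals of length \(O(N^{-1/2})\) approaching \(\xi\), is \(\omega_2f_0\sqrt N\) times the length of their intersection, up to \(o(1)\). The summands are uniformly small, so Lindeberg's theorem gives convergence of the finite-dimensional laws. Lemma 3.1(i) with \(k=4\) gives asymptotic equicontinuity on compact sets.

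Hence \((L,\beta_t,\beta_{t'})\) converges in law to \((G,\beta,\beta^*)\). Here \((\beta,\beta^*)\) is a continuous centred Gaussian process, independent of \(G\), with

\[
E\beta(v)\beta^*(v)=\omega_2f_0(|v|-|d|)_+.
\]

By (3.2), \(N^{1/4}(R(t),R(t'))\) converges in law to \(-f_0^{-1}(\beta(G),\beta^*(G))\). Lemma 3.1(iv) supplies uniform integrability. ∎

For the first moment we integrate an expansion of a distribution function, as in [12]. We use two classical facts. Let \(\Phi_N\) be the distribution function of a standardized sum of \(N\) independent, identically distributed and uniformly bounded variables, whose law may depend on \(N\) and whose variance is bounded away from zero. The nonuniform Berry–Esseen inequality [14, Chapter V] gives

\[
|\Phi_N(x)-\Phi(x)|\le CN^{-1/2}(1+|x|)^{-3}.\tag{3.8}
\]

If the law of the summands converges weakly to a nonlattice law with skewness \(\lambda_3\), then, uniformly in \(x\),

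\[
\Phi_N(x)=\Phi(x)+\frac{\lambda_3(1-x^2)\varphi(x)}{6\sqrt N}+o(N^{-1/2}).\tag{3.9}
\]

This is Esseen's theorem. The proof in [7, Section XVI.4] covers varying laws, because their characteristic functions converge uniformly on compact sets.

**Lemma 3.5.** *Uniformly in \(t\),*

\[
\sqrt N\,\tilde ER(t)=\frac{\omega_2}{2f_0}\{\rho(1+z^2\sigma_0^2)-zE\Theta_t(G)\}-\frac{2M_K}{f_0}+o(1).
\]

*Proof.* We argue along an arbitrary sequence of levels \(t\). Write \(q=q(t)\), \(y=q+v/\sqrt N\), and

\[
M(y)=\sup_{y'\le y}\{Z(y')-Z(y)\}.
\]

For \(y\in[y_1,y_2)\), we have \(Q(t)>y\) if and only if \(S_t(y)+M(y)<0\). Hence \(\tilde EV(t)=I_1-I_2\), where

\[
I_1=\int\{\tilde P(S_t(y)<0)-I(v<0)\}\,dv,\qquad I_2=\int\tilde P(-M(y)\le S_t(y)<0)\,dv.
\]

Both integrals extend over those \(v\) for which \(y\in J'\).

*The integral \(I_1\).* The summands of \(S_t(y)\) are copies of \(\eta_y=W\{I(Y\le y)-t\}\). Let \(\tilde s(y)^2\) be their variance under \(\tilde P\). By (2.3), it is bounded away from zero on \(J'\). Put \(l=\tilde EL(t)\), so that \(l\to z\sigma_0^2\), and

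\[
x_N=\frac{\sqrt N\,\tilde E\eta_y}{\tilde s(y)},\qquad\bar x_N=\frac{v-l}{q'(t)\tilde s(q)},\qquad x=\frac{v-z\sigma_0^2}{\sigma_0}.
\]

By (3.7),

\[
\sqrt N\,\tilde E\eta_y=-l/q'(t)+\sqrt N\{H(y)-H(q)\}+zE[\zeta(\eta_y-\eta_q)]+O(|v|/N).\tag{3.10}
\]

Fix \(v\). We have

\[
\int_0^v\{I(r\le d)-p\}\,dr=\tfrac12\{(1-2p)v-|v-d|+|d|\}.
\]

This identity, the definition of \(\psi\) and Taylor's formula give

\[
\begin{aligned}
E[\zeta(\eta_y-\eta_q)]&=\tfrac12\omega_2N^{-1/2}\{\Theta_t(v)-(1-2p)v+o(1)\},\\
\sqrt N\{H(y)-H(q)\}&=v/q'(t)+\tfrac12N^{-1/2}\{f_1v^2+o(1)\},\\
\tilde s(y)^2-\tilde s(q)^2&=N^{-1/2}\{(1-2p)\omega_2f_0v+o(1)\}.
\end{aligned}
\]

Since \(\bar x_N\to x\) and \(z+x/\sigma_0=v/\sigma_0^2\), these relations combine to

\[
\sqrt N(x_N-\bar x_N)=\frac{\omega_2}{2s_0}\Big\{z\Theta_t(v)-\frac{\rho v^2}{\sigma_0^2}\Big\}+o(1).
\]

The limit law of \(\eta_y\) is that of \(2K(U_1)\) times an independent centred Bernoulli variable. As \(K\) is continuous and nonconstant on \([-1,1]\), the support of this law contains an interval. So the law is nonlattice, and (3.9) yields

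\[
\sqrt N\{\tilde P(S_t(y)<0)-\Phi(-\bar x_N)\}=\varphi(x)\Big[\frac{\omega_2}{2s_0}\Big\{\frac{\rho v^2}{\sigma_0^2}-z\Theta_t(v)\Big\}+\frac{\lambda_3}6(1-x^2)\Big]+o(1).
\]

To integrate this relation, we need a dominating function. By (3.1), (3.7) and (3.10), throughout the range of integration

\[
|x_N-\bar x_N|\le C(1+v^2)N^{-1/2},\qquad\min(x_N\operatorname{sgn}v,\ \bar x_N\operatorname{sgn}v)\ge c|v|-C.
\]

With (3.8), these bounds show that the left side of the relation is at most \(C(1+|v|)^{-3}\) in modulus.

The integral of \(\Phi(-\bar x_N)-I(v<0)\) over all real \(v\) equals \(l\), and the part with \(y\notin J'\) is exponentially small. Also, \(\varphi(x)/\sigma_0\) is the density of \(G\) at \(v\). Dominated convergence now gives

\[
\sqrt N(I_1-l)=\frac{\omega_2}{2f_0}\{\rho(1+z^2\sigma_0^2)-zE\Theta_t(G)\}+o(1).\tag{3.11}
\]

*The integral \(I_2\).* Fix \(v\) again. Let \(N'\) be the number of responses in \(J_y=(y-N^{-4/5},y]\). List these responses from right to left, and let \(M'\) be the largest partial sum of the corresponding \(-W_i\), the empty sum included.

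Outside an event whose probability is smaller than any power of \(N^{-1}\), we have \(N'\le N^{1/4}\) and \(M(y)=M'\). The first assertion is a binomial tail bound. For the second, take \(\delta=2^jN^{-4/5}\), \(j\ge0\). By Lemma 3.1(i), the oscillation of \(\alpha\) on \([y-2\delta,y]\cap J'\) is at least \(cN\delta\) with probability at most \(C_k(N\delta)^{-k/2}\). Summing over \(j\) and using (3.1), we get \(Z(y')<Z(y)\) for \(y_1\le y'\le y-N^{-4/5}\), outside an event of the stated size. The same inequality holds for \(y'\le y_1\) on \(\Omega\).

Condition on the indices and values of the observations with responses in \(J_y\). The other \(N-N'\) summands of \(S_t(y)\) are independent and identically distributed. They have mean \(\tilde E\eta_y+O(N^{-4/5})\) and the same limit law as \(\eta_y\). Applying (3.9) at two points, we find that the conditional probability of \(-M'\le S_t(y)<0\) is

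\[
N^{-1/2}\{M'\varphi(x)/s_0+o(1+M')\},
\]

uniformly on \(\{N'\le N^{1/4}\}\).

We next find the limit of \(\tilde EM'\). We have \(N'\to\infty\) in probability. Given the responses in \(J_y\), their weights are independent, with densities relative to the law of \(W\) that tend uniformly to 1. For a small fixed \(\epsilon\), each \(e^{-\epsilon W_i}\) therefore has conditional mean at most some \(r<1\). Partial sums of more than \(j\) terms thus contribute at most \(\epsilon^{-1}\sum_{i>j}r^i\) to \(\tilde EM'\). The maximum of the first \(j\) partial sums is bounded and converges in law. Hence

\[
\tilde EM'\to E\sup_{j\ge0}\Big\{-2\sum_{i\le j}K(U_i)\Big\}=2M_K.
\]

The last equality is the Kac–Spitzer formula [16], which states that a random walk \((\Sigma_j)\) with integrable steps and \(\Sigma_0=0\) satisfies \(E\max_{j\le k}\Sigma_j=\sum_{j=1}^kE\Sigma_j^+/j\).

We have shown that \(\sqrt N\) times the integrand of \(I_2\) tends to \(2M_K\varphi(x)/s_0\), and the argument is uniform for bounded \(v\). The event in that integrand implies \(y\in[Q^-(t),Q^+(t)]\). So the range \(|v|>b\) contributes at most \(N\tilde E[D(t)I(CA>b)]\) to \(\sqrt N\,I_2\). By Lemma 3.1, this tends to zero as \(b\to\infty\), uniformly in \(N\). Thus \(\sqrt N\,I_2\to2M_K/f_0\), which with (3.11) proves the lemma. ∎

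**Proof of Theorem 2.2.** By Lemma 3.1,

\[
Ee^{zT}=Ee^{zL}\,\tilde Ee^{zR}=Ee^{zL}\{1+z\tilde ER+\tfrac12z^2\tilde ER^2+O(N^{-3/4})\}.
\]

We have \(d(t,t')=-d(t',t)\) and \(\frac12(|v-d|+|v+d|)-|d|=(|v|-|d|)_+\). Therefore

\[
\int\Theta_t(v)\,\mu(dt)=\iint(|v|-|d(t,t')|)_+\,\mu(dt)\mu(dt').
\]

By Lemmas 3.4 and 3.5, the term of \(z\tilde ER\) that contains \(\Theta_t\) thus cancels \(\frac12z^2\tilde ER^2\), up to \(o(N^{-1/2})\). This is why the size of \(a\sqrt N\) does not enter the expansion. Moreover,

\[
Ee^{zL}=e^{\sigma^2z^2/2}\Big\{1+\frac{z^3E\zeta^3}{6\sqrt N}+O(N^{-1})\Big\},\qquad E\zeta^3\to-\frac{\omega_3p(1-p)(1-2p)}{f_0^3}.
\]

Collecting terms, we obtain for real \(z\in(-1,1)\)

\[
\sqrt N\{\hat\nu(z)-e^{\sigma^2z^2/2}\}\to\frac2{s_0}e^{\sigma_0^2z^2/2}\Big\{b_1\sigma_0z+\frac{b_3}6(\sigma_0z)^3\Big\}.\tag{3.12}
\]

The left side is analytic, and by (3.4) it is bounded by \(C/(1+|z|)\) on the strip \(|\operatorname{Re}z|<1\). Vitali's theorem extends (3.12) to this strip. By dominated convergence, (3.12) also holds in \(L^2\) on the lines \(\operatorname{Re}z=\pm1/2\).

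The right side of (3.12) is the transform of \(2(s_0\sigma_0)^{-1}(P_1\varphi)(x/\sigma_0)\). By (3.5), the conditional law of \(\sqrt N(\hat\xi_n-\theta_n)/\sigma\) is therefore within \(o(N^{-1/2})\), in total variation, of the measure with density

\[
\{1+2(s_0\sqrt N)^{-1}P_1\}\varphi.
\]

The sequences were arbitrary, so the error is uniform over \(\bar N/2\le N\le3\bar N/2\). We now average over \(N\). The leading term is handled by (3.6). For the correction term, we use \(N/\bar N\to1\) in probability and \(2(s_0\sqrt{\bar N})^{-1}\sim\varepsilon_n\). ∎

**Proof of Corollary 2.3.** (i) Taylor's formula in \(x\) gives

\[
H(y)-F(y\mid x_0)=-h^m\{f_0\Delta+o(1)\}\qquad(h\to0,\ y\to\xi).
\]

Hence \(q(t)=\xi(t\mid x_0)+h^m\{\Delta+o(1)\}\) uniformly for \(|t-p|\le a\). The second derivative of \(\xi(\cdot\mid x_0)\) at \(p\) is \(-f_1/f_0^3\), so

\[
\theta_n-\xi=h^m\Delta-\frac{a^2f_1}{2f_0^3}\int s^2w(s)\,ds+o(h^m+a^2).
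\]

Also \(nh\,s_n^2\to p(1-p)\kappa_2/(g(x_0)f_0^2)\). Now apply Theorem 2.1.

(ii) Since \(q'\) is Lipschitz uniformly in \(h\), we have \(\theta_n-q(p)=O(a^2)\). Given \(N\ge\bar N/2\), parts (i) and (iv) of Lemma 3.1 yield

\[
\|T-V(p)\|_k\le C_k(N^{-1/4}+a^{1/2})\le C_kn^{-\delta/4}.
\]

The probabilities of \(\{N<\bar N/2\}\) and of the complement of \(\Omega\) are summable in \(n\). Take \(k>4/\delta\), and apply Markov's inequality and the Borel–Cantelli lemma. ∎
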